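# Resolution versus Precision in Atomic Line Spectral Estimation: The Exact Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted atomic norm denoising of $2n+1$ samples is known to return the correct number of spectral lines, with squared frequency errors within a factor $O(\log n)$ of the Cramér–Rao bound. We determine how much of this factor the choice of weight can remove. Let the lines be separated by $\kappa\log\log n/(4\pi n)$, and optimize over all positive semidefinite weights and all regularization parameters that recover the model order with high probability. For $\kappa\le1$, the best worst-case ratio of mean squared error to the Cramér–Rao bound is $(\log n)^{1-\kappa+o(1)}$. For $\kappa>1$ it converges to $\alpha^{-3}$, where $\int_\alpha^1\sqrt{(s^2-\alpha^2)/(1-s^2)}\,ds=1/\kappa$. Thus the logarithmic loss is unavoidable at separation $O(1/n)$. The Cramér–Rao bound is attained, constant included, exactly when the separation is of larger order than $\log\log n/n$.

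*Keywords:* atomic norm, Cramér–Rao bound, line spectral estimation, support recovery, window design

## 1 Introduction

Line spectral estimation asks for the frequencies of a sum of sinusoids observed in noise:
$$y(j)=\sum_{\ell=1}^k c_\ell e^{i2\pi f_\ell j}+w(j),\qquad j=-n,\dots,n. \tag{1.1}$$
The $w(j)$ are independent circular complex Gaussian variables of variance $\sigma^2$. The benchmark for the squared error in $f_\ell$ is the single-line Cramér–Rao bound (CRB)
$$\mathrm{CRB}_\ell=\frac{3\sigma^2}{8\pi^2|c_\ell|^2\,n(n+1)(2n+1)}.$$

Li and Tang [1] studied atomic norm regularized least squares at separation $2.5009/n$, high signal-to-noise ratio and bounded dynamic range. They proved that it returns exactly $k$ frequencies, with squared errors $O(\log n)\,\mathrm{CRB}_\ell$. Their least-squares term is weighted by the Jackson window, which they introduce as a technical device.

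We treat the weight as a design variable. What is the best precision that any weight can give at a prescribed resolution? The answer is stated informally here and precisely in Theorem 2.1.

**Theorem 1.1 (Informal).** *Let the frequencies be separated by $\Delta=\kappa\log\log n/(4\pi n)$. Among all weighted atomic norm programs that return the correct number of lines with high probability, the smallest worst-case ratio of mean squared error to the CRB is*
$$(\log n)^{1-\kappa+o(1)}\quad\text{if }0<\kappa\le 1,\qquad\qquad \alpha^{-3}+o(1)\quad\text{if }\kappa>1,$$
*where $\alpha\in(0,1)$ solves*
$$\eta(\alpha):=\int_\alpha^1\sqrt{\frac{s^2-\alpha^2}{1-s^2}}\,ds=\frac1\kappa. \tag{1.2}$$

The CRB scales as $n^{-3}$. So the best program is as precise as an efficient estimator that sees only the central fraction $\alpha$ of the record. Table 1 shows that the two customary weights need a value of $n\Delta$ that is exponentially larger than necessary.

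| Weight | Ratio to the CRB | $n\Delta$ needed for a bounded ratio |
|---|---|---|
| Jackson [1] | $O(\log n)$ | not addressed |
| Flat (Corollary 2.2) | $\gtrsim \log n/(n\Delta)^2$ | $\gtrsim(\log n)^{1/2}$ |
| Jackson (Corollary 2.2) | $\gtrsim \log n/(n\Delta)^8$ | $\gtrsim(\log n)^{1/8}$ |
| **Best weight** | Theorem 1.1 | threshold at $\frac1{4\pi}\log\log n$ |

*Table 1: Precision of the atomic frequency estimator under different weights.*

## 2 Signal Model and Weighted Atomic Norm Regularization

Put $N=2n+1$ and $\mathbf a(f)=(e^{i2\pi fj})_{|j|\le n}$. The atomic norm $\|\mathbf x\|_{\mathcal A}$ is the least value of $\sum|c_\ell|$ over decompositions $\mathbf x=\sum c_\ell\mathbf a(f_\ell)$.

A *design* is a pair $(\mathbf Z,\lambda)$, where $\lambda>0$ and $\mathbf Z$ is a positive semidefinite $N\times N$ matrix, not necessarily diagonal. It may depend on $n$, $\sigma$ and $\Delta$, but not on the data. With $\|\mathbf v\|_{\mathbf Z}^2=\mathbf v^H\mathbf Z\mathbf v$, it defines the program
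$$\operatorname*{minimize}_{\mathbf x}\ \tfrac12\|\mathbf y-\mathbf x\|_{\mathbf Z}^2+\lambda\|\mathbf x\|_{\mathcal A}. \tag{2.1}$$
An *output* is a decomposition $\hat{\mathbf x}=\sum\hat c_\ell\mathbf a(\hat f_\ell)$ of a minimizer that attains its atomic norm, with distinct frequencies and nonzero coefficients.

Let $\mathcal S_n(\Delta)$ be the class of signals in (1.1) with any number $k\ge0$ of lines, wrap-around separation at least $\Delta$, and $|c_\ell|\ge\sigma\log^2n/\sqrt N$ for all $\ell$.

**Definition 2.1.** A design *attains* $R$ at $(\Delta,\delta)$ if every signal in $\mathcal S_n(\Delta)$ has an event $\Omega$ of probability at least $1-\delta$ with two properties. On $\Omega$, the output is unique and has exactly $k$ atoms. These atoms can be ordered so that
$$\mathbb E\big[|\hat f_\ell-f_\ell|^2\,1_\Omega\big]\le R\cdot\mathrm{CRB}_\ell,\qquad \ell=1,\dots,k.$$
We write $R_n(\Delta,\delta)$ for the infimum of such $R$ over all designs.

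The function $\eta$ in (1.2) is continuous and strictly decreasing, with $\eta(0)=1$ and $\eta(1)=0$.

**Theorem 2.1.** *There are absolute constants $c>0$ and $D_0\ge1$ with the following property. Let $n^{-2}\le\delta_n\to0$, let $D_n:=2\pi n\Delta_n\in[D_0,\pi n]$, and write $R_n=R_n(\Delta_n,\delta_n)$.*

*(i) For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all large $n$,*
$$c\big(1+e^{-2D_n}\log n\big)\le R_n\le C_\varepsilon\big(1+e^{-(2-\varepsilon)D_n}\log n\big).$$
*The lower bound needs only $D_n\ge1$.*

*(ii) If $2D_n/\log\log n\to\kappa\in[1,\infty]$, then $1/R_n\to\alpha^3$, where $\eta(\alpha)=1/\kappa$.*

Passing to subsequences along which $2D_n/\log\log n$ converges gives the two ends of the trade-off.

**Corollary 2.1.** *In the setting of Theorem 2.1, $R_n\asymp\log n$ if $n\Delta_n$ is bounded. Moreover, $R_n\to1$ if and only if $n\Delta_n/\log\log n\to\infty$.*

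The lower bounds use only pure noise, one strong line, and two strong lines of equal magnitude. Hence the logarithm in [1] is sharp, and it does not come from taking a maximum over many lines. The upper bounds are uniform in $k$ and in the dynamic range.

The CRB of the full $k$-line model is at least $\mathrm{CRB}_\ell$, and for two lines it is $(1+O(1/D_n))\,\mathrm{CRB}_\ell$. So part (ii) is unchanged if that benchmark is used instead.

The theorem concerns the output of (2.1) itself. It does not restrict procedures that refit the output, adapt the penalty to the data, or accept spurious atoms. We do not compute $D_0$.

**Corollary 2.2.** *Let $1\le D=2\pi n\Delta\le\pi n$, let $\delta\le1/12$, and let $n$ be large. Suppose a design attains $R$. If $\mathbf Z=\mathbf I$, then $R\ge cD^{-2}\log n$. If $\mathbf Z$ is the Jackson weight of [1], then $R\ge cD^{-8}\log n$.*

The proof is in Appendix E.

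## 3 Prior Art and Inspirations

Candès and Fernandez-Granda [2] introduced the dual polynomial construction behind this line of work. Atomic norm denoising was analyzed in [3, 4]. Duval and Peyré [5] proved exact support recovery at small noise under a non-degeneracy condition. Quantitative versions are due to Li and Tang [1] and to Poon, Keriven and Peyré [6]. Ferreira Da Costa and Chi [7] computed, for a given point spread function, a separation that guarantees support stability for two sources. These works do not determine the statistical efficiency of the frequencies or optimize it over weights.

The closest analysis of the bias is by Panahi and Viberg [8]. They expand the unweighted LASSO at high signal-to-noise ratio and identify a loss caused by regularization. Our linearization in Appendix B is of the kind used in [5, 8], and our witness construction follows the plan of [1].

In regression, the conflict between selection and estimation for the LASSO is well known [9]. Here the frequencies are not penalized, so the conflict arises through leakage between lines, which a window can reduce. Chen, Lee and Negahban [10] use windows for this purpose in a periodogram method. There the leakage is proportional to the amplitudes, whereas in (2.1) it is proportional to $\lambda$.

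The analytic tools are classical. The trade between main-lobe width and sidelobe level goes back to Dolph [11], and Harris [12] surveys the cost of windows in noise. Potentials on several intervals govern optimal filters and the approximation of step functions [13, 14]. Related exponential estimates occur for prolate spheroidal eigenvalues [15, 16]. To our knowledge, the converse over all weights, the $\log\log n$ threshold and the efficiency curve are new.

## 4 Proof by Potential Theory and Primal-Dual Witness Construction

We rescale once and for all. Put $\theta=2\pi nf$, a point on a circle of length $2\pi n$, and redefine
$$\mathbf a(\theta)=N^{-1/2}(e^{ij\theta/n})_{|j|\le n},\qquad \nu:=\|\mathbf a'(\theta)\|_2^2=\frac{n+1}{3n}.$$
Divide the data by $\sigma$ and replace $c_\ell$ by $\sqrt N c_\ell/\sigma$. This maps the set of designs onto itself. The noise is now standard, $|c_\ell|\ge\log^2n$, and the separation is $D=2\pi n\Delta$. Write
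$$s_\ell=c_\ell/|c_\ell|,\qquad \hat s_\ell=\hat c_\ell/|\hat c_\ell|,\qquad u_\ell=|c_\ell|(\hat\theta_\ell-\theta_\ell).$$
The error condition of Definition 2.1 becomes $2\nu\,\mathbb E[u_\ell^21_\Omega]\le R$.

Functions $\theta\mapsto\mathbf a(\theta)^H\mathbf v$ have exponential type at most one. By Bernstein's inequality, differentiation does not increase their supremum norm.

**Proposition 4.1.** *Let $\hat{\mathbf x}=\sum\hat c_\ell\mathbf a(\hat\theta_\ell)$ have distinct frequencies and nonzero coefficients, and put $P(\theta)=\mathbf a(\theta)^H\mathbf Z(\mathbf y-\hat{\mathbf x})$. This decomposition is an output if and only if $|P|\le\lambda$ everywhere and*
$$P(\hat\theta_\ell)=\lambda\hat s_\ell,\qquad \operatorname{Re}\big(\overline{\hat s_\ell}\,P'(\hat\theta_\ell)\big)=0\quad\text{for all }\ell. \tag{4.1}$$
*It is the only output if, in addition, $|P|<\lambda$ away from the $\hat\theta_\ell$ and the vectors $\mathbf Z\mathbf a(\hat\theta_\ell)$ are linearly independent.*

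*Proof.* The bound on $P$ and the first equation say that $\mathbf Z(\mathbf y-\hat{\mathbf x})/\lambda$ is a subgradient of the atomic norm at $\hat{\mathbf x}$, and that the decomposition attains the norm. The second equation follows because $|P|^2$ is maximal at $\hat\theta_\ell$. All minimizers share $\mathbf Z\hat{\mathbf x}$, and hence $P$. So every output is supported where $|P|=\lambda$, and independence determines its coefficients. ∎

### 4.1 Proof Outline

The following picture motivates the proof. To reject noise, the program must shrink each amplitude by an amount of order $\sqrt{\log n}$. The missing amplitude stays in the residual and displaces the neighboring lines through the sidelobes of the kernel of $\mathbf Z$.

A bounded ratio therefore needs sidelobes of size $(\log n)^{-1/2}=e^{-D/\kappa}$ beyond distance $D$. No kernel does much better than $e^{-D}$, which explains the threshold $\kappa=1$. Above the threshold, such small sidelobes force the kernel to have local bandwidth at most $\alpha$ near its peak. This costs a factor $\alpha^{-3}$ in variance.

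A single subharmonic function gives both directions. In the frequency variable it majorizes every admissible kernel. In the time variable it is the weight with which we construct a matching window.

### 4.2 A Formal Proof

#### 4.2.1 An Extremal Potential

For $0\le\alpha<1$ and $\operatorname{Im}\zeta>0$, define with the principal square root
$$\psi(\zeta)=\sqrt{\frac{\zeta^2-\alpha^2}{\zeta^2-1}},\qquad U_\alpha(\zeta)=\operatorname{Im}\int_0^\zeta\psi(s)\,ds.$$
Extend $U_\alpha$ to $\mathbb C$ by continuity and by $U_\alpha(\bar\zeta)=U_\alpha(\zeta)$. In particular, $U_0(\zeta)=\operatorname{Re}\sqrt{1-\zeta^2}-1$.

**Lemma 4.1 (The potential).**

*(a) $U_\alpha$ is subharmonic, $U_\alpha(\zeta)-|\operatorname{Im}\zeta|$ is bounded, and $|U_\alpha(\zeta)-U_\alpha(\zeta')|\le C|\zeta-\zeta'|^{1/2}$ for $|\zeta-\zeta'|\le1$.*

*(b) On the real line $U_\alpha\le0$. It equals $0$ on $[-\alpha,\alpha]$ and $-\eta(\alpha)$ outside $(-1,1)$.*

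*(c) If $\alpha>0$, then $U_\alpha(\zeta)=\alpha|\operatorname{Im}\zeta|+O(|\zeta|^3)$ near $0$. Also $U_\alpha(\zeta)\ge c|\operatorname{Im}\zeta|$, with $c>0$, on each compact subset of $\{|\operatorname{Re}\zeta|<\alpha\}$.*

*(d) Let $F$ be entire of exponential type at most $T$. Suppose $|F|\le B$ on $[-\alpha,\alpha]$ and $|F|\le Be^{-T\eta(\alpha)}$ on $\mathbb R\setminus(-1,1)$. Then $|F|\le Be^{TU_\alpha}$ on $\mathbb C$. For $\alpha=0$ the bound on $[-\alpha,\alpha]$ is not needed.*

*Proof.* See Appendix A. ∎

#### 4.2.2 What Every Design Must Satisfy

Put
$$L=\tfrac15\sqrt{\log n},\qquad \rho^2=\frac{R}{2\nu(1-\sqrt{3\delta})}.$$

**Lemma 4.2 (Precision forces small sidelobes).** *Let $n$ exceed an absolute constant, let $\delta\le1/12$, and let $1\le D\le\pi n$. If a design attains $R$, then there are $\theta_1$ and $\mathbf h\in\mathbb C^N$ such that $H(\zeta)=\mathbf h^H\mathbf a(\theta_1+\zeta)$ satisfies*
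$$H'(0)=1,\qquad\|\mathbf h\|_2^2\le2\rho^2. \tag{4.2}$$
*If $\rho\le L/2$, then also*
$$|H(\xi)|\le\frac{2\rho}{L}\big(1+|H'(\xi)|\big)\qquad\text{for real }\xi\text{ with }D\le|\xi|\le n^{1/4}. \tag{4.3}$$

*Proof.* See Appendix B. ∎

#### 4.2.3 A Matching Design

Fix $0<\alpha<1$ and a smooth, real, even function $\chi$ with compact support in $(-\alpha,\alpha)$ and $\int\chi^2=2$. Constants in the next two lemmas may depend on $\alpha$ and $\chi$.

**Lemma 4.3 (The window).** *For all large $D$ there is a smooth even function $z_D\ge0$, supported in $[-1,1]$ and with $\int z_D=2$, such that $z_D\to\chi^2$ uniformly as $D\to\infty$. Its kernel $K_D(\theta)=\frac12\int z_D(\omega)e^{i\omega\theta}d\omega$ satisfies*
$$|K_D^{(q)}(\theta)|\le CD^4e^{-\eta(\alpha)D}\,\theta^{-2},\qquad|\theta|\ge D-1,\quad 0\le q\le3. \tag{4.4}$$

*Proof.* See Appendix C. ∎

**Lemma 4.4 (Precision of the window).** *Let*
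$$V(\chi)=\frac23\,\frac{\int\chi^4\omega^2\,d\omega}{\big(\int\chi^2\omega^2\,d\omega\big)^2}.$$
*For each $\varepsilon>0$ there are $D_1$ and $n_1$ such that, for $n\ge n_1$ and $D_1\le D\le\pi n$,*
$$\sqrt{R_n(\Delta,n^{-2})}\le\sqrt{V(\chi)}+\varepsilon+CD^2e^{-\eta(\alpha)D}\sqrt{\log n}. \tag{4.5}$$

*Proof.* See Appendix D. ∎

#### 4.2.4 Proof of Theorem 2.1

Write $D=D_n$ and $\kappa_n=2D/\log\log n$, so that $\sqrt{\log n}=e^{D/\kappa_n}$.

**1) The upper bounds.** For (i), choose $\alpha>0$ with $\eta(\alpha)>1-\varepsilon/2$, and any $\chi$. Then (4.5) gives the bound for $D$ above a constant depending on $\varepsilon$. Let $D_0$ be that constant for $\varepsilon=1/2$. On the remaining bounded range of $D$, the case $\varepsilon=1/2$ gives $R_n\le C\log n$. This suffices after enlarging $C_\varepsilon$.

For (ii), let $\kappa>1$ and apply Lemma 4.4 with any $\alpha'\in(0,\alpha)$. Since $\eta(\alpha')>1/\kappa$, the last term of (4.5) tends to zero. Thus $\limsup R_n\le V(\chi)$. Letting $\chi^2$ tend to $1_{[-\alpha',\alpha']}/\alpha'$ in $L^2$ gives $V(\chi)\to\alpha'^{-3}$. Now let $\alpha'\uparrow\alpha$.

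**2) The lower bound in (i).** Take a design attaining $R$, and $H$ from Lemma 4.2. By (4.2), $1\le\nu\|\mathbf h\|_2^2\le2\nu\rho^2$, so
$$R\ge1-\sqrt{3\delta_n}. \tag{4.6}$$
This settles (i) when $D>\log n$, and the lower bound in (ii) when $\kappa=\infty$. Assume from now on that $D\le\log n$. Put $\mu=n^{-1/8}$, $T=(1+\mu)D$, and
$$F(\zeta)=H(\zeta)\,\frac{\sin\mu\zeta}{\mu\zeta},\qquad S=\sup_{\xi\in\mathbb R,\ |\xi|\ge D}|F(\xi)|.$$
Then $F'(0)=1$, $|F|\le|H|\le\sqrt2\rho$ on $\mathbb R$, and $F(D\,\cdot)$ has type at most $T$. Lemma 4.1(d) with $\alpha=0$ gives
$$|F(\zeta)|\le S\exp\big(T(1+U_0(\zeta/D))\big).$$
On $|\zeta|=1$ the exponent is at most $(1+\mu)(D+1)\le D+2$. Within distance $1/D$ of a real $\xi$ with $|\xi|\ge D$, it is at most an absolute constant, by Lemma 4.1(a,b). Cauchy's estimate therefore gives an absolute $C_1\ge1$ with
$$1\le Se^{D+2},\qquad |F'(\xi)|\le C_1DS\quad(|\xi|\ge D). \tag{4.7}$$

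Suppose $\rho\le L/(4C_1D)$. On $\mathbb R$, the factor $\sin(\mu\xi)/(\mu\xi)$ has modulus at most $1$ and derivative at most $\mu$ in modulus. For $|\xi|\ge n^{1/4}$ its modulus is at most $\mu$. Since $\mu L\to0$, (4.3) implies, for large $n$,
$$|F(\xi)|\le\frac{2\rho}L\big(2+|F'(\xi)|\big)\qquad\text{for all real }|\xi|\ge D.$$
With (4.7) this gives $S\le4\rho/L+S/2$, that is,
$$S\le8\rho/L. \tag{4.8}$$
The first part of (4.7) now yields $\rho\ge cLe^{-D}$. The same conclusion is immediate if $\rho>L/(4C_1D)$. Hence $R\ge ce^{-2D}\log n$, which together with (4.6) proves (i).

**3) The lower bound in (ii).** Let $1\le\kappa<\infty$. Suppose that along a subsequence there are designs attaining a fixed $R<\infty$. Then $2\rho^2\to3R$, so (4.8) applies for large $n$ and gives $S\le Ce^{-D/\kappa_n}$.

Fix $\alpha'\in(\alpha,1)$. Since $\eta(\alpha')<1/\kappa$, eventually $S\le e^{-T\eta(\alpha')}$. By Lemma 4.1(d), there is $B$ independent of $n$ with
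$$|F(\zeta)|\le B\exp\big(TU_{\alpha'}(\zeta/D)\big).$$
By Lemma 4.1(c), the exponent tends to $\alpha'|\operatorname{Im}\zeta|$ locally uniformly. Montel's theorem gives a subsequential limit $F_\infty$ of exponential type at most $\alpha'$, with $F_\infty'(0)=1$.

Parseval's identity gives $\int_{-\pi n}^{\pi n}|H|^2=2\pi n\|\mathbf h\|_2^2/N\le2\pi\rho^2$. By Fatou's lemma, $\int_{\mathbb R}|F_\infty|^2\le3\pi R$. The Paley–Wiener theorem and the Cauchy–Schwarz inequality then give
$$1=|F_\infty'(0)|^2\le\frac1{2\pi}\int_{-\alpha'}^{\alpha'}\omega^2\,d\omega\int_{\mathbb R}|F_\infty|^2\le\alpha'^3R.$$
Let $\alpha'\downarrow\alpha$. For $\kappa>1$ we obtain $R\ge\alpha^{-3}$. For $\kappa=1$ we obtain a contradiction, so $R_n\to\infty$. ∎

## 5 Numerical Values

Put $m=1-\alpha^2$. The substitution $s^2=1-m\sin^2\phi$ expresses (1.2) through the complete elliptic integrals of parameter $m$:
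$$\eta(\alpha)=\mathsf E(m)-(1-m)\mathsf K(m)=\frac{\pi m}4\Big(1+\frac m8+\frac{3m^2}{64}+\cdots\Big).$$
For large $\kappa$, the limiting efficiency is therefore $\alpha^3=1-6/(\pi\kappa)+O(\kappa^{-2})$. Table 2 lists values of the limit formula; they are not simulation results.

| Efficiency $\alpha^3$ | 0 | 0.125 | 0.5 | 0.9 |
|---|---|---|---|---|
| $\kappa$ | 1 | 1.49 | 3.26 | 18.6 |

*Table 2: Separation needed for a given efficiency, in units of $\log\log n/(4\pi n)$.*

## 6 Conclusions

A weighted atomic norm program that counts the lines correctly loses a factor $\log n$ at separation $O(1/n)$, whatever the weight. With the best weight, the loss decays exponentially in $n\Delta$ and becomes bounded just above $\log\log n/(4\pi n)$. From there it follows the curve (1.2). The flat and Jackson weights are far from this optimum, so the choice of weight has a real effect on precision.

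## Appendix A: Proof of Lemma 4.1

The ratio $(\zeta^2-\alpha^2)/(\zeta^2-1)$ lies in $(-\infty,0]$ only for real $\zeta$. So $\psi$ is analytic in the upper half-plane, with $\operatorname{Re}\psi>0$. It equals $1+O(|\zeta|^{-2})$ at infinity and is bounded apart from inverse square-root singularities at $\pm1$. This gives the two estimates in (a).

The boundary value $\psi(\xi+i0)$ is positive for $|\xi|<\alpha$ and for $|\xi|>1$. In between, it equals $-i\operatorname{sign}(\xi)\sqrt{(\xi^2-\alpha^2)/(1-\xi^2)}$. For $\zeta=\xi+it$ with $t>0$, we have $\partial_\xi U_\alpha=\operatorname{Im}\psi$ and $\partial_tU_\alpha=\operatorname{Re}\psi$. This gives (b). It also gives (c), since $\psi(\zeta)=\alpha+O(|\zeta|^2)$ near $0$.

The distributional Laplacian of $U_\alpha$ is the measure $2\operatorname{Re}\psi(\xi+i0)\,d\xi\ge0$ on the real axis. Hence $U_\alpha$ is subharmonic, and it is harmonic off $E=[-\alpha,\alpha]\cup(\mathbb R\setminus(-1,1))$. For $\alpha=0$ we may omit $\{0\}$ from $E$.

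In (d), $F$ is bounded on $\mathbb R$, so $|F(\zeta)|\le Ce^{T|\operatorname{Im}\zeta|}$ [17, Theorem 6.2.4]. Thus $\log|F|-TU_\alpha$ is bounded above, subharmonic off $E$, and at most $\log B$ on $E$. The maximum principle for subharmonic functions that are bounded above allows the exceptional boundary point $\infty$, and gives (d). ∎

## Appendix B: Proof of Lemma 4.2

Write $\langle\mathbf u,\mathbf v\rangle=\mathbf u^H\mathbf Z\mathbf v$. Orthogonality refers to this form.

**Step 1: Non-degeneracy.** If $\theta_1,\theta_2$ are at distance at least $D$, then $\mathbf Z\mathbf a(\theta_1)$ and $\mathbf Z\mathbf a(\theta_2)$ are independent. Otherwise $\ker\mathbf Z$ contains a signal of the class with one or two lines. That signal gives the same objective as pure noise, so the model order cannot be correct for both with probability above $1/2$.

Hence $\mathbf Z^{1/2}\mathbf a(\theta)$ never vanishes and does not stay in one complex line. Let $\mathbf b(\theta)$ be the component of $\mathbf a'(\theta)$ orthogonal to $\mathbf a(\theta)$. The Gram determinant $\|\mathbf a\|_{\mathbf Z}^2\|\mathbf b\|_{\mathbf Z}^2$ is then a nonzero trigonometric polynomial. So $\|\mathbf b(\theta)\|_{\mathbf Z}>0$ for all but finitely many $\theta$.

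**Step 2: Rejecting noise forces a large $\lambda$.** We claim that on some arc $I$ of length $4n^{1/4}$,
$$\|\mathbf a(\theta)\|_{\mathbf Z}^2\le\lambda/L\quad\text{and}\quad\|\mathbf a'(\theta)\|_{\mathbf Z}^2\le\lambda/L. \tag{B.1}$$
Suppose not. Take $J=\lfloor n^{1/4}\rfloor$ equally spaced arcs of this length. From each, choose a vector $\mathbf v_m$ of the form $\mathbf a(\theta)$ or $\mathbf a'(\theta)$ with $\|\mathbf v_m\|_{\mathbf Z}^2>\lambda/L$.

The arcs are at least $n^{3/4}$ apart, so summation by parts gives $|\mathbf v_m^H\mathbf v_{m'}|\le Cn^{-3/4}$ for $m\ne m'$. By Gershgorin's theorem, $\sum\mathbf v_m\mathbf v_m^H\preceq4\mathbf I$ for large $n$. Therefore $\mathbf w$ has the law of $\frac12\sum g_m\mathbf v_m+\mathbf w'$. Here the $g_m$ are standard complex Gaussians, $\mathbf w'$ is a centered Gaussian vector, and all are independent.

Consider the seminorm $\mathcal N(\mathbf v)=\sup_\theta|\langle\mathbf a(\theta),\mathbf v\rangle|$. By Bernstein's inequality, $\mathcal N(\mathbf v_m)\ge\|\mathbf v_m\|_{\mathbf Z}^2>\lambda/L$. The case $k=0$ and Proposition 4.1 give $\mathbb P(\mathcal N(\mathbf w)>\lambda)\le\delta$.

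Lévy's inequality [18, Proposition 2.3] states that $\mathbb P(\max_m\mathcal N(X_m)>\lambda)\le2\,\mathbb P(\mathcal N(\sum X_m)>\lambda)$ for independent symmetric random vectors $X_m$. Hence
$$1-(1-n^{-4/25})^J=\mathbb P\big(\max_m|g_m|\ge2L\big)\le2\delta.$$
The left side tends to one. This contradiction proves (B.1).

Choose $\theta_1$ within $n^{1/4}$ of the center of $I$ such that $\mathbf b=\mathbf b(\theta_1)$ has $\|\mathbf b\|_{\mathbf Z}>0$. Set
$$\mathbf h=\mathbf Z\mathbf b/\|\mathbf b\|_{\mathbf Z}^2. \tag{B.2}$$
Then $H'(0)=1$.

**Step 3: The limit of strong lines.** Let $k\in\{1,2\}$. If $k=2$, let $\theta_2=\theta_1+\xi$ with $D\le|\xi|\le n^{1/4}$, so that $\theta_2\in I$. Write $\mathbf a_\ell=\mathbf a(\theta_\ell)$ and $\mathbf a_\ell'=\mathbf a'(\theta_\ell)$. Consider the signal $M\sum_\ell s_\ell\mathbf a_\ell$ with $s_1=1$, and let $M\to\infty$ with everything else fixed. The symbols $O_P$ and $o_P$ refer to variables restricted to the events $\Omega=\Omega_M$.

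By assumption, $u_\ell=O_P(1)$. With $d_\ell=\hat c_\ell-Ms_\ell$, the residual is
$$\mathbf r=\mathbf y-\hat{\mathbf x}=\mathbf w-\sum_\ell\big(d_\ell\mathbf a(\hat\theta_\ell)+s_\ell u_\ell\mathbf a_\ell'\big)+o_P(1).$$
Since $|P|\le\lambda$, the vector $\mathbf Z\mathbf r$ is bounded. By Step 1, $d_\ell=O_P(1)$, and so $\hat s_\ell=s_\ell+o_P(1)$. We may thus replace $\mathbf a(\hat\theta_\ell)$ by $\mathbf a_\ell$ in the display. Moreover, (4.1) becomes
$$\langle\mathbf a_\ell,\mathbf r\rangle=\lambda s_\ell+o_P(1),\qquad\operatorname{Re}\langle\mathbf a_1',\mathbf r\rangle=o_P(1).$$

Let $\mathbf b_*=\mathbf a_1'-\sum_\ell p_\ell\mathbf a_\ell$ be orthogonal to all the $\mathbf a_\ell$. Computing $\operatorname{Re}\langle\mathbf b_*,\mathbf r\rangle$ from each of the last two displays gives
$$\sum_\ell u_\ell\operatorname{Re}\big(s_\ell\langle\mathbf b_*,\mathbf a_\ell'\rangle\big)=G+o_P(1),\qquad G:=\operatorname{Re}\langle\mathbf b_*,\mathbf w\rangle+\lambda\operatorname{Re}\sum_\ell\bar p_\ell s_\ell.$$
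The Gaussian variable $G$ satisfies $\mathbb EG^4\le3(\mathbb EG^2)^2$. By Cauchy–Schwarz, $\mathbb E[G^21_A]\ge(1-\sqrt{3\mathbb P(A^c)})\,\mathbb EG^2$ for every event $A$.

Take for $A$ the part of $\Omega$ on which the $o_P(1)$ term has modulus at most $\varepsilon$. Apply Minkowski's inequality, let $M\to\infty$, and then let $\varepsilon\to0$. We obtain
$$\Big(\tfrac12\|\mathbf Z\mathbf b_*\|_2^2+\lambda^2\big(\operatorname{Re}\textstyle\sum_\ell\bar p_\ell s_\ell\big)^2\Big)^{1/2}\le\rho\sum_\ell|\langle\mathbf b_*,\mathbf a_\ell'\rangle|. \tag{B.3}$$

**Step 4: One line and two lines.** For $k=1$ we have $\mathbf b_*=\mathbf b$, and (B.3) gives $\|\mathbf h\|_2^2\le2\rho^2$.

For $k=2$, the $p_\ell$ do not depend on $s_2$. Choose $s_2$ so that $|\operatorname{Re}(\bar p_1+\bar p_2s_2)|\ge|p_2|$. Let $\tilde{\mathbf a}$ be the component of $\mathbf a_2$ orthogonal to $\mathbf a_1$. Then $\mathbf b_*=\mathbf b-p_2\tilde{\mathbf a}$ and $p_2=\langle\mathbf a_2,\mathbf b\rangle/\|\tilde{\mathbf a}\|_{\mathbf Z}^2$. By (B.1),
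$$\lambda|p_2|\ge L\|\mathbf b\|_{\mathbf Z}^2|H(\xi)|,\qquad|\langle\mathbf b_*,\mathbf a_2'\rangle|\le\|\mathbf b\|_{\mathbf Z}^2|H'(\xi)|+\lambda|p_2|/L.$$
Also $\langle\mathbf b_*,\mathbf a_1'\rangle=\|\mathbf b_*\|_{\mathbf Z}^2\le\|\mathbf b\|_{\mathbf Z}^2$. So (B.3) gives
$$(1-\rho/L)\,\lambda|p_2|\le\rho\|\mathbf b\|_{\mathbf Z}^2\big(1+|H'(\xi)|\big).$$
For $\rho\le L/2$, this and the lower bound on $\lambda|p_2|$ prove (4.3). ∎

## Appendix C: Proof of Lemma 4.3

We use Hörmander's theorem [19, Theorem 4.4.2] in the following form. If $\Phi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\Phi}<\infty$, then $\bar\partial v=f$ has a solution with
$$\int|v|^2e^{-\Phi}(1+|\zeta|^2)^{-2}\le\int|f|^2e^{-\Phi}.$$

Put $U=U_\alpha$, $\eta=\eta(\alpha)$, $T=(D-11)/2$, $\varphi(\zeta)=(\sin\zeta/\zeta)^5$ and $p=\chi/\varphi$. Fix a smooth cutoff $\vartheta_0$ supported in $(-1,1)$ and equal to one near $0$. Define
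$$\tilde p(\xi+it)=\vartheta_0(t)\big(p(\xi)+itp'(\xi)-\tfrac12t^2p''(\xi)\big).$$
This function has compact support in $\{|\xi|<\alpha\}$, and $\bar\partial\tilde p=O(t^2)$. By Lemma 4.1(c), $\int|\bar\partial\tilde p|^2e^{-2TU}\le CT^{-5}$. Let $v$ be Hörmander's solution of $\bar\partial v=\bar\partial\tilde p$ with $\Phi=2TU$. Then $g=\tilde p-v$ is entire.

On the disc $\mathcal B$ of radius $r=T^{-2}$ about any $\zeta$, the function $TU$ varies by $O(1)$, by Lemma 4.1(a). The Cauchy–Pompeiu formula, averaged over radii, gives
$$|v(\zeta)|\le Cr^{-1}\|v\|_{L^2(\mathcal B)}+Cr\sup_{\mathcal B}|\bar\partial\tilde p|\le CT^{-1/2}(1+|\zeta|^2)e^{TU(\zeta)}+CT^{-2}\sup_{\mathcal B}|\bar\partial\tilde p|.$$
With Lemma 4.1(a,b), this has three consequences for large $T$:

1. $g$ has exponential type at most $T$.
2. $g\to p$ uniformly on $[-1,1]$ as $T\to\infty$.
3. $|g(\zeta)|\le C|\zeta|^2e^{-\eta T}$ within distance $2T^{-2}$ of $\mathbb R\setminus(-1,1)$, where $\mathcal B$ misses the support of $\tilde p$.

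Averaging $g(\pm\zeta)$ and $\overline{g(\pm\bar\zeta)}$ preserves these properties. So we may assume that $g$ is real and even on $\mathbb R$.

The function $Y=(g\varphi)^2$ has type at most $2T+10=D-1$. It is even and nonnegative on $\mathbb R$, and tends to $\chi^2$ uniformly on $[-1,1]$. On the region in item 3, $|Y(\zeta)|\le Ce^{-\eta D}|\zeta|^{-6}$.

Let $0\le\vartheta\le1$ be a smooth even cutoff that equals one for $|\omega|\le1-T^{-2}$ and zero for $|\omega|\ge1$, with $\vartheta'=O(T^2)$ and $\vartheta''=O(T^4)$. Set $z_D=\vartheta Y$.

For $q\le3$, the function $\omega^qY(\omega)$ is integrable and has type at most $D-1$. Its Fourier transform therefore vanishes for $|\theta|\ge D-1$. For such $\theta$,
$$K_D^{(q)}(\theta)=-\tfrac12\int(i\omega)^q(1-\vartheta(\omega))Y(\omega)e^{i\omega\theta}\,d\omega.$$
By Cauchy's estimates on discs of radius $T^{-2}$, the second derivative of $\omega^q(1-\vartheta)Y$ has $L^1$ norm at most $CT^4e^{-\eta D}$. Two integrations by parts give (4.4). Finally, divide $z_D$ by $\frac12\int z_D$, which tends to one. ∎

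## Appendix D: Proof of Lemma 4.4

Take $\mathbf Z=\frac N{2n}\operatorname{diag}(z_D(j/n))$. Poisson summation gives
$$\mathbf a(\theta)^H\mathbf Z\mathbf a(\theta')=\sum_{m\in\mathbb Z}K_D(\theta-\theta'+2\pi nm).$$
The kernel $K_D$ is real and even, $K_D(0)=1$, and all its derivatives are bounded by one. As $D\to\infty$, it converges uniformly, with each derivative, to $K_\infty(\theta)=\frac12\int\chi^2e^{i\omega\theta}d\omega$. In particular, $\tau:=-K_D''(0)\to\frac12\int\chi^2\omega^2>0$.

Put $e_D=D^2e^{-\eta(\alpha)D}$. Implied constants below depend only on $\alpha$ and $\chi$.

**Bounding the noise.** The Gaussian function $W(\theta)=\mathbf a(\theta)^H\mathbf Z\mathbf w$ has variance at most a constant $v_0$. By Bernstein's inequality, $\sup|W|$ is at most twice its maximum over $7n$ equally spaced points. So the event
$$\Omega=\big\{\sup|W|\le4\sqrt{v_0\log n}\big\}$$
has probability at least $1-7n^{-3}\ge1-n^{-2}$.

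Set $\lambda=4\sqrt{v_0\log n}/\beta$, where $\beta\in(0,1)$ is a small constant fixed below. On $\Omega$, the function $W$ and its derivatives are bounded by $\beta\lambda$. For $k=0$, Proposition 4.1 shows that the only output is empty. Let now $k\ge1$, work on $\Omega$, and put $\gamma=\lambda/\log^2n$. We may assume $\gamma\le1/4$.

**Constructing the witness.** Consider candidates $\hat c_\ell=c_\ell+d_\ell$ and $\hat\theta_\ell=\theta_\ell+u_\ell/|c_\ell|$ in the compact convex set
$$|d_\ell|\le2\lambda,\qquad|u_\ell|\le\lambda,\qquad\ell=1,\dots,k. \tag{D.1}$$
They satisfy $\hat c_\ell\ne0$, $|\hat s_\ell-s_\ell|\le4\gamma$ and $|\hat\theta_\ell-\theta_\ell|\le\gamma$.

Extend the list of lines periodically to $\mathbb R$. Then $P=W+\sum_m\Gamma_m$, where the sum runs over the extended list and
$$\begin{aligned}\Gamma_m(\theta)&=c_mK_D(\theta-\theta_m)-\hat c_mK_D(\theta-\hat\theta_m)\\&=-d_mK_D(\theta-\hat\theta_m)+s_mu_m\int_0^1K_D'\big(\theta-\hat\theta_m+tu_m/|c_m|\big)\,dt.\end{aligned}$$
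At $\theta=\hat\theta_\ell$, the kernel arguments for the $j$th neighbor on either side have modulus at least $jD-1$. By (4.4), all terms with $m\neq\ell$ together contribute $O(\lambda e_D)$ to $P$ and to $P'$. The remaining term satisfies
$$\Gamma_\ell(\hat\theta_\ell)=-d_\ell+O(\lambda\gamma),\qquad\Gamma_\ell'(\hat\theta_\ell)=-\tau s_\ell u_\ell+O(\lambda\gamma).$$
Define a continuous map on (D.1) by
$$\begin{aligned}d_\ell&\mapsto d_\ell+P(\hat\theta_\ell)-\lambda\hat s_\ell&&=W(\theta_\ell)-\lambda s_\ell+O(\lambda(\gamma+e_D)),\\u_\ell&\mapsto u_\ell+\tau^{-1}\operatorname{Re}\big(\overline{\hat s_\ell}P'(\hat\theta_\ell)\big)&&=\tau^{-1}\operatorname{Re}\big(\bar s_\ell W'(\theta_\ell)\big)+O(\lambda(\gamma+e_D)).\end{aligned} \tag{D.2}$$
If $\beta+\gamma+e_D$ is small, this map sends (D.1) into itself. Brouwer's theorem gives a fixed point, which satisfies (4.1). At the fixed point, both $d_\ell+\lambda\hat s_\ell$ and $u_\ell$ are $O(\lambda(\beta+\gamma+e_D))$.

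**Showing boundedness.** Let $Q=P/\lambda$. Given $\theta\in\mathbb R$, let $\hat\theta_\ell$ be a nearest point of the extended list. The kernel arguments for the $j$th neighbor on either side have modulus at least $(j-\frac12)D-1$.

By (4.4), the neighbors with $j\ge2$ contribute $O(e_D)$ to $Q$, $Q'$ and $Q''$. The two with $j=1$ contribute $o(1)$ as $D\to\infty$, because $K_D^{(q)}\to K_\infty^{(q)}$ uniformly and $K_\infty^{(q)}$ vanishes at infinity. Therefore, uniformly over signals and $\theta$,
$$\big|Q^{(q)}(\theta)-\hat s_\ell K_\infty^{(q)}(\theta-\hat\theta_\ell)\big|\le C(\beta+\gamma)+o_{D\to\infty}(1),\qquad q=0,1,2. \tag{D.3}$$

Since $K_\infty$ is the characteristic function of a compactly supported density, there is $r_0>0$ such that $(K_\infty^2)''<0$ on $[-r_0,r_0]$ and $\sup_{|\xi|\ge r_0}|K_\infty(\xi)|<1$. Fix $\beta$ small enough, and then take $D$ and $n$ large. By (D.3), $(|Q|^2)''<0$ within distance $r_0$ of each $\hat\theta_\ell$, and $|Q|<1$ outside these intervals. By (4.1), $|Q|^2$ has value one and derivative zero at $\hat\theta_\ell$. Hence $|Q|<1$ except at the $\hat\theta_\ell$.

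The matrix $[\mathbf a(\hat\theta_\ell)^H\mathbf Z\mathbf a(\hat\theta_m)]$ differs from the identity by $O(e_D)$ in the maximum row-sum norm, so it is invertible. By Proposition 4.1, the fixed point is the only output.

**Computing the error.** The variable $\operatorname{Re}(\bar s_\ell W'(\theta_\ell))$ is centered, with variance
$$\tfrac12\|\mathbf Z\mathbf a'\|_2^2=\frac N{8n^2}\sum_jz_D(j/n)^2(j/n)^2\longrightarrow\tfrac14\int\chi^4\omega^2\,d\omega\qquad(n,D\to\infty).$$
Multiplied by $2\nu/\tau^2$, this tends to $V(\chi)$. Also $\lambda\gamma\to0$, since $\beta$ is fixed. The second line of (D.2) and Minkowski's inequality now give (4.5). ∎

## Appendix E: Proof of Corollary 2.2

By (4.6) we may assume $D\le\log n$. Both weights are diagonal and even. Their kernels $K(\xi)=\mathbf a(0)^H\mathbf Z\mathbf a(\xi)$, scaled so that $K(0)=1$, are
$$\frac{\sin(N\xi/2n)}{N\sin(\xi/2n)}\qquad\text{and}\qquad\Big(\frac{\sin(\xi/4)}{(n/2)\sin(\xi/2n)}\Big)^4.$$
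In (B.2) we have $\mathbf b=\mathbf a'$, so $H=K'/K''(0)$. Thus $|H'|\le1$ and $|H|\ge|K'|$ on $\mathbb R$. If $\rho\le L/2$, then (4.3) gives $|K'|\le4\rho/L$ on $[D,D+4\pi]$. The same bound is trivial if $\rho>L/2$.

On this interval, each kernel has a zero. Each also has a point of modulus at least $c/D$ or $c/D^4$, respectively. The mean value theorem gives $\rho\ge cL/D$ in the first case and $\rho\ge cL/D^4$ in the second. ∎
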